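# A SHORT PROOF OF THE χ² LIMIT OF THE ROBUST-BD WALD-TYPE TEST IN VARYING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the main theorem of Zhang, Guo, Cheng, and Zhang (2014). For general linear models with $p_n$ bounded covariates, under smoothness and eigenvalue conditions and $p_n^5/n\to0$, the theorem states that the Wald-type statistic built from a $\sqrt{n/p_n}$-consistent robust Bregman divergence (robust-BD) estimator is asymptotically $\chi^2$ under a fixed number of linear null restrictions. We express the estimating equation and both factors of the sandwich covariance through one weighted Gram matrix, so that one elementary inequality controls all three. The argument also gives the limits under contiguous and fixed alternatives, and it avoids an eigenvalue bound that the original proof uses but its assumptions do not imply. One further step shows that, under the original regularity conditions, $p_n^4/n\to0$ suffices.

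*Key words and phrases:* Bregman divergence, diverging number of parameters, Gram matrix, hypothesis test, sandwich covariance.

## 1. Introduction

Wald-type tests are convenient in robust regression because they need only one fit, and their null limits contain no unknown quantities. For a fixed number of parameters, robust tests were developed by Heritier and Ronchetti (1994) and Cantoni and Ronchetti (2001). Zhang, Guo, Cheng, and Zhang (2014), referred to below as ZGCZ, introduced the robust-BD error measures and allowed the dimension $p_n$ to grow with the sample size $n$. Their main result, Theorem 4, is that the associated Wald-type statistic $W_n$ has a $\chi^2$ null limit under regularity conditions and $p_n^5/n\to0$. See Guo and Zhang (2018) for the behavior of this test under contamination.

The existing proof studies the estimator and its estimated covariance by separate arguments. Our observation is that a single argument serves for both. When the score is written with secant slopes, the estimating equation has no remainder term. Its coefficient matrix then has the same form as the two matrices in the sandwich formula.

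Under the conditions in Section S1, all of which are assumed by ZGCZ, we obtain the following for $\sqrt{n/p_n}$-consistent roots of the estimating equation and a fixed number of restrictions.

- One inequality for weighted Gram matrices gives the existence of such a root when $p_n^4/n\to0$, and its asymptotic normality when $p_n^5/n\to0$; see Section 3.
- When $p_n^5/n\to0$, the same inequality gives a representation of $W_n$ that contains Theorem 4 of ZGCZ, as well as their Theorems 5 and 6 on power; see Section 4.2.
- A short additional step, not needed for the original theorem, relaxes $p_n^5/n\to0$ to $p_n^4/n\to0$. Only this step uses their assumption that $\|\mathbf H_n^{-1}\Omega_n\|$ is bounded.

Complete proofs are in the Appendix. The only limit theorem quoted there is the central limit theorem for bounded summands.

## 2. Overview of Existing Results

Let $(\boldsymbol X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d., with $\boldsymbol X_i\in\mathbb R^{p_n}$ and a law that may depend on $n$. Write $d=p_n+1$ and $x_i=(1,\boldsymbol X_i^T)^T$. The general linear model is
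$$E(Y_i\mid \boldsymbol X_i)=m_i=F^{-1}(x_i^T\beta_0),\qquad \operatorname{var}(Y_i\mid \boldsymbol X_i)=V(m_i),\tag{2.1}$$
where $F$ and $V$ are known, and $\beta_0\in\mathbb R^d$ includes the intercept.

### 2.1. The robust-BD estimator and the Wald-type test

Let $r(y,\mu)=(y-\mu)/\sqrt{V(\mu)}$. Given a concave function $q$ and a bounded function $\psi$, the robust-BD is
$$\rho_q(y,\mu)=\int_y^\mu\psi(r(y,s))\,q''(s)\sqrt{V(s)}\,ds-G(\mu).$$
Here $G'=G_1'q''\sqrt V$, and $G_1$ is a function satisfying
$$G_1'(m_i)=E\{\psi(r(Y_i,m_i))\mid \boldsymbol X_i\}.\tag{2.2}$$
Let $\mathrm p_j(y;\theta)$ be the $j$th derivative of $\rho_q(y,F^{-1}(\theta))$ in $\theta$. In particular,
$$\mathrm p_1(y;\theta)=\{\psi(r(y,\mu))-G_1'(\mu)\}\frac{q''(\mu)\sqrt{V(\mu)}}{F'(\mu)},\qquad \mu=F^{-1}(\theta).\tag{2.3}$$
For a known weight function $w$, the criterion is
$$\ell_n(\beta)=\frac1n\sum_{i=1}^n\rho_q(Y_i,F^{-1}(x_i^T\beta))\,w(\boldsymbol X_i).$$
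We call $\widehat\beta$ a *consistent root* if $\nabla\ell_n(\widehat\beta)=\mathbf 0$ with probability tending to one, and
$$\Delta=\widehat\beta-\beta_0\quad\text{satisfies}\quad\|\Delta\|=O_P(\sqrt{d/n}).$$
Every $\sqrt{n/p_n}$-consistent local minimizer of $\ell_n$ is a consistent root.

Set
$$\mathbf H_n=E\{\mathrm p_2(Y_1;x_1^T\beta_0)w(\boldsymbol X_1)x_1x_1^T\},\qquad \Omega_n=E\{\mathrm p_1^2(Y_1;x_1^T\beta_0)w^2(\boldsymbol X_1)x_1x_1^T\}.$$
The estimates $\widehat{\mathbf H}_n$ and $\widehat\Omega_n$ replace the expectation by the sample average and $\beta_0$ by $\widehat\beta$. Let $k$ be fixed, and let $A_n$ be a nonrandom $k\times d$ matrix of rank $k$. The hypothesis
$$H_0:A_n\beta_0=\boldsymbol g_0\tag{2.4}$$
is tested with
$$W_n=n(A_n\widehat\beta-\boldsymbol g_0)^T(A_n\widehat{\mathbf H}_n^{-1}\widehat\Omega_n\widehat{\mathbf H}_n^{-1}A_n^T)^{-1}(A_n\widehat\beta-\boldsymbol g_0).$$

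**Remark 1.** Theorem 4 of ZGCZ is worded for any $\sqrt{n/p_n}$-consistent estimator. Their definition of $W_n$ and their proof make clear that the estimator is to solve the estimating equation. Some such requirement is necessary, since $\widehat\beta\equiv\beta_0$ gives $W_n=0$ under $H_0$.

### 2.2. Earlier proofs

ZGCZ follow the approach of Fan and Peng (2004). They expand the score to second order and bound two error terms. They then prove the consistency of $\widehat{\mathbf H}_n$, of $\widehat\Omega_n$, and of the full sandwich matrix, in turn. Finally, they check a Lyapunov condition and perturb an inverse matrix square root.

General theories are available for the expansion of an estimator. Kuchibhotla (2018) derives existence and a linear expansion from control of the Hessian on a ball, using fixed point and Newton–Kantorovich theorems. Gauss and Nagler (2024) use chaining inequalities to obtain normality, which for M-estimators in linear regression holds when $p_n^2\log n/n\to0$. To pass from such an expansion to $W_n$, one must still treat the estimated covariance. Wang (2011) treats both tasks for clustered binary data through a sequence of approximation lemmas. She obtains normality when $p_n^3/n\to0$, but assumes an upper bound on the design eigenvalues that is not available here.

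The individual devices below are known. Secant slopes are a form of the mean value argument going back to Cramér (1946); see Lemma B.1 of Lei, Bickel, and El Karoui (2016) for a use in regression. The Frobenius-norm variance bound is used by Fan and Peng (2004) and ZGCZ. Standardizing by the true covariance before estimating any error is familiar from series estimation (Newey (1997)). Our contribution is to combine these so that the theorem rests on one inequality.

## 3. Estimation Based on Weighted Gram Matrices

### 3.1. Proposed representation

Define the scalar functions
$$f_i(t)=\mathrm p_1(Y_i;x_i^T\beta_0+t)\,w(\boldsymbol X_i),\qquad h_i(t)=\frac{f_i(t)-f_i(0)}{t},\qquad h_i(0)=f_i'(0).$$
For weights $\phi=(\phi_1,\ldots,\phi_n)$ and $u\in\mathbb R^d$, define the weighted Gram matrix
$$M_n(\phi,u)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tu)\,x_ix_i^T.\tag{3.1}$$
The gradient of $\ell_n$ at $\beta_0+u$ is $n^{-1}\sum_if_i(x_i^Tu)x_i$, and $f_i(t)=f_i(0)+h_i(t)t$. The estimating equation is therefore exactly
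$$\overline{\mathbf H}_n\Delta=-S_n,\qquad\text{where}\quad \overline{\mathbf H}_n=M_n(h,\Delta),\quad S_n=\frac1n\sum_{i=1}^nf_i(0)x_i.\tag{3.2}$$
Table 1 shows that every random matrix we need is an instance of (3.1).

**Table 1.** Three choices of weights in (3.1).

| $\phi_i$ | $M_n(\phi,\Delta)$ | $EM_n(\phi,\mathbf 0)$ | role |
|---|---|---|---|
| $h_i$ | $\overline{\mathbf H}_n$ | $\mathbf H_n$ | estimating equation |
| $f_i'$ | $\widehat{\mathbf H}_n$ | $\mathbf H_n$ | outer factor of the sandwich |
| $f_i^2$ | $\widehat\Omega_n$ | $\Omega_n$ | inner factor of the sandwich |

Lemma 2 shows that the second and third columns differ by $O_P(d^2/\sqrt n)$. The rest of the proof magnifies this error by a factor of order at most $\sqrt d$, which explains the condition $p_n^5/n\to0$.

### 3.2. Asymptotic properties of the estimator

**Theorem 1.** *Assume Condition* A *in the Appendix. If $p_n^4/n\to0$, then there is a consistent root that is a local minimizer of $\ell_n$ with probability tending to one.*

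This is Theorem 1 of ZGCZ. It shows that the results below are not vacuous, and is not used in their proofs.

**Theorem 2.** *Assume Conditions* A *and* B5(i), *and $p_n^5/n\to0$. Let $k$ be fixed, and let $B_n$ be nonrandom $k\times d$ matrices with $B_n\Omega_nB_n^T\to\Gamma$. Then every consistent root satisfies*
$$\sqrt n\,B_n\mathbf H_n(\widehat\beta-\beta_0)\xrightarrow{\mathcal L}N(\mathbf 0,\Gamma).$$

Taking $B_n=A_n\Omega_n^{-1/2}$, for any $k\times d$ matrices with $A_nA_n^T\to\Gamma$, gives Theorem 2 of ZGCZ.

## 4. Inference Based on Weighted Gram Matrices

Write $U_n=A_n\mathbf H_n^{-1}\Omega_n\mathbf H_n^{-1}A_n^T$. This matrix is positive definite under Conditions A and B5(i).

### 4.1. A re-examination of the covariance step

The proof of Lemma 2 in ZGCZ asserts that the eigenvalues of $U_n$ are bounded away from zero. It uses this to turn a small absolute error in estimating $U_n$ into a small relative error. Their conditions do not imply the assertion.

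To see this, take $F(\mu)=\mu$, $V\equiv1$, $w\equiv1$, $q(\mu)=-\mu^2/2$, $\psi=\tanh$, $G_1\equiv0$, and $\beta_0=\mathbf 0$. Let $Y\sim N(0,1)$ be independent of the covariates $X_j=\epsilon_0+\epsilon_j$, where $\epsilon_0,\ldots,\epsilon_{p_n}$ are independent symmetric signs. Then $\mathbf H_n$ and $\Omega_n$ are fixed positive multiples of $\operatorname{diag}(1,\mathbf I_{p_n}+\mathbf 1\mathbf 1^T)$, and all their regularity conditions hold. For $A_n=p_n^{-1/2}(0,1,\ldots,1)$ and $\boldsymbol g_0=0$, however, $U_n$ is a fixed multiple of $1/(p_n+1)$.

We standardize by $U_n^{-1/2}$ at the outset, so the size of $U_n$ never enters.

### 4.2. Limit distribution of the Wald-type statistic

**Theorem 3.** *Assume Conditions* A *and* B5(i), *and $p_n^5/n\to0$. Let $\widehat\beta$ be any consistent root, and put $\delta_n=\sqrt n\,U_n^{-1/2}(A_n\beta_0-\boldsymbol g_0)$. Then $W_n$ is well defined with probability tending to one, and*
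$$W_n=\{1+o_P(1)\}\,\|Z_n+\delta_n\|^2,\qquad\text{where } Z_n\xrightarrow{\mathcal L}N(\mathbf 0,\mathbf I_k).\tag{4.1}$$
*In particular:*

(i) *under $H_0$ in* (2.4), $W_n\xrightarrow{\mathcal L}\chi_k^2$;

(ii) *if $\delta_n\to\delta\in\mathbb R^k$, then $W_n\xrightarrow{\mathcal L}\chi^2_k(\|\delta\|^2)$;*

(iii) *if $\|\delta_n\|\to\infty$, then $W_n/\|\delta_n\|^2\xrightarrow{P}1$.*

Part (i) contains the main theorem of ZGCZ. For their results on power, suppose that $U_n\to\mathbf U$, a positive definite matrix. If $\sqrt n(A_n\beta_0-\boldsymbol g_0)\to\boldsymbol c$, part (ii) gives the noncentrality parameter $\boldsymbol c^T\mathbf U^{-1}\boldsymbol c$, which is their Theorem 6. If $\|A_n\beta_0-\boldsymbol g_0\|$ is a positive constant, part (iii) gives
$$n^{-1}W_n\ge\|A_n\beta_0-\boldsymbol g_0\|^2/\lambda_{\max}(\mathbf U)+o_P(1),$$
which is their Theorem 5.

So far, the second part of their Condition B5 has not been used. With it, the test is valid under the growth condition of Theorem 1.

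**Theorem 4.** *Assume Conditions* A, B5(i), *and* B5(ii). *Then Theorems* 2 *and* 3 *hold with $p_n^5/n\to0$ replaced by $p_n^4/n\to0$.*

We do not claim that the exponent 4 is optimal.

### 4.3. Advantages over the earlier argument

The proof of Theorem 3 consists of a chain rule computation (Lemma 1), one inequality (Lemma 2), and two matrix identities, (S2.4) and (S2.5). Several parts of the earlier proof are no longer needed. There is no quadratic remainder to estimate, because (3.2) is exact. There are no separate consistency proofs for $\widehat{\mathbf H}_n$ and $\widehat\Omega_n$, and no formulas for $\mathrm p_2$ or $\mathrm p_3$. The $d\times d$ sandwich matrix is never approximated, and no square root of a random matrix is taken. Compared with the general theories in Section 2.2, the proof needs neither a fixed point theorem nor an empirical process bound.

# Appendix

## S1 Notation and Assumptions

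We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Stochastic orders of matrices refer to $\|\cdot\|$. The positive constants $c$ and $C$ do not depend on $n$, and $C$ may change between occurrences. For $u\in\mathbb R^d$, define the seminorm
$$|u|_n=\frac1n\sum_{i=1}^n|x_i^Tu|.$$
The functions $F$, $V$, $q$, $\psi$, and $G_1$ do not depend on $n$. We keep the labels of ZGCZ, and list only those parts of their conditions that we use.

**Condition A:**

A0. $\|\beta_0\|_1\le C$.

A1. $\|\boldsymbol X_1\|_\infty\le C$ almost surely.

A5. $0\le w\le C$ and $\lambda_{\min}(\mathbf H_n)\ge c$. The function $V$ is positive and of class $C^2$. The function $\psi$ is twice differentiable, and $|\psi(r)|+(1+|r|)|\psi'(r)|+(1+|r|)^2|\psi''(r)|\le C$.

A6. $q$ is of class $C^4$, and $G_1$ is of class $C^3$.

A7. $F$ is a $C^3$ bijection from the interval of possible means onto $\mathbb R$, with $F'\neq0$.

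**Condition B:**

B5(i). $\lambda_{\min}(\Omega_n)\ge c$.

B5(ii). $\|\mathbf H_n^{-1}\Omega_n\|\le C$.

We use the following case of the Lindeberg–Feller theorem (van der Vaart (1998), Proposition 2.27). For each $n$, let $\xi_{n1},\ldots,\xi_{nn}$ be i.i.d. centered vectors in $\mathbb R^k$. If $\operatorname{cov}(\xi_{n1})\to\Gamma$ and $\|\xi_{n1}\|\le b_n$ for constants $b_n=o(\sqrt n)$, then $n^{-1/2}\sum_i\xi_{ni}\xrightarrow{\mathcal L}N(\mathbf 0,\Gamma)$.

## S2 Proofs of Main Results

Two lemmas precede the proofs. The first translates the conditions into bounds.

**Lemma 1.** *Under Condition* A, $E\{f_i(0)x_i\}=\mathbf 0$ *and, almost surely,*
$$\|x_i\|^2\le Cd,\qquad |f_i(t)|+|f_i'(t)|+|f_i''(t)|\le C\quad\text{for }|t|\le1.\tag{S2.1}$$

*Proof:* The mean is zero by (2.2) and (2.3), and A1 gives the bound on $x_i$. By A0 and A1, $\theta=x_i^T\beta_0+t$ stays in a fixed compact interval. On that interval, (2.3) reads
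$$\mathrm p_1(y;\theta)=a(\theta)\psi(r)+a_0(\theta),\qquad r=b(\theta)y+b_0(\theta).$$
By A5–A7, the functions $a,a_0,b,b_0$ are of class $C^2$, and $b=(V\circ F^{-1})^{-1/2}$ is bounded away from zero. Thus $|y|\le C(1+|r|)$, and the $\theta$-derivatives of $r$ satisfy $|\dot r|+|\ddot r|\le C(1+|r|)$. By A5, $\psi(r)$ and its derivatives $\psi'(r)\dot r$ and $\psi''(r)\dot r^2+\psi'(r)\ddot r$ are bounded uniformly in $y$. Since $w$ is bounded, (S2.1) follows. ■

**Remark 2.** We use (S2.1) only at points $t=x_i^Tu$, with $u$ in a ball of radius $O_P(\sqrt{d/n})$ about the origin. The proofs therefore also cover a link that is not onto $\mathbb R$, provided the fitted means over such balls stay in a fixed compact set of possible means. Securing this is the role of Conditions A4 and C4 in ZGCZ.

**Lemma 2.** *Assume Condition* A *and $d^2/n\to0$. Let $R_n=O_P(\sqrt{d/n})$, and let $\phi$ be any of the weights in Table* 1. *Then, with probability tending to one and uniformly over $\|u\|\le R_n$,*
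$$\|M_n(\phi,u)-EM_n(\phi,\mathbf 0)\|\le Cd\,|u|_n+O_P(d/\sqrt n)=O_P(d^2/\sqrt n).\tag{S2.2}$$

*Proof:* We have $|u|_n\le\max_i|x_i^Tu|\le C\sqrt d\,R_n=O_P(d/\sqrt n)$, so every $x_i^Tu$ lies in $[-1,1]$ with probability tending to one. On this interval, (S2.1) gives $|\phi_i(0)|\le C$ and $|\phi_i(t)-\phi_i(0)|\le C|t|$. For $\phi_i=h_i$, this holds because $h_i(t)=f_i'(s)$ for some $s$ between $0$ and $t$.

Now $\|x_ix_i^T\|\le\|x_ix_i^T\|_F\le Cd$, and $M_n(\phi,\mathbf 0)$ is an average of i.i.d. matrices. Hence
$$\|M_n(\phi,u)-M_n(\phi,\mathbf 0)\|\le Cd\,|u|_n,\qquad E\|M_n(\phi,\mathbf 0)-EM_n(\phi,\mathbf 0)\|_F^2\le Cd^2/n.$$
The triangle and Markov inequalities give (S2.2). ■

### Proof of Theorem 1

By Lemma 1, $E\|S_n\|^2\le Cd/n$, so $R_n=4\|S_n\|/c+1/n$ is $O_P(\sqrt{d/n})$. The Hessian of $\ell_n$ at $\beta_0+u$ is $M_n(f',u)$. By Lemma 2 and $d^4/n\to0$, with probability tending to one its eigenvalues are at least $c/2$ throughout $\|u\|\le R_n$. On this event, for $\|u\|=R_n$,
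$$\ell_n(\beta_0+u)-\ell_n(\beta_0)\ge-\|S_n\|R_n+cR_n^2/4>0.$$
The unique minimizer over the ball is therefore interior, and it is the required root. ■

### Proof of Theorem 2

Apply Lemma 2 with $u=\Delta$ and $R_n=\|\Delta\|$. Since $d^5/n\to0$,
$$\|\overline{\mathbf H}_n-\mathbf H_n\|+\|\widehat{\mathbf H}_n-\mathbf H_n\|+\|\widehat\Omega_n-\Omega_n\|=o_P(d^{-1/2}).\tag{S2.3}$$
By B5(i), $c\|B_n\|^2\le\|B_n\Omega_nB_n^T\|$, so $\|B_n\|\le C$. By (3.2), with probability tending to one,
$$\sqrt n\,B_n\mathbf H_n\Delta=-\frac1{\sqrt n}\sum_{i=1}^nf_i(0)B_nx_i+B_n(\mathbf H_n-\overline{\mathbf H}_n)\sqrt n\,\Delta.\tag{S2.4}$$
The last term is $o_P(d^{-1/2})\,O_P(\sqrt d)=o_P(1)$. The vectors $f_i(0)B_nx_i$ are i.i.d. and centered, with covariance $B_n\Omega_nB_n^T\to\Gamma$ and norm at most $C\sqrt d=o(\sqrt n)$. The central limit theorem of Section S1 finishes the proof. ■

### Proof of Theorem 3

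By (S2.3) and A5, $\widehat{\mathbf H}_n$ is invertible with probability tending to one, and $\widehat{\mathbf H}_n^{-1}=O_P(1)$. Put
$$B_n=U_n^{-1/2}A_n\mathbf H_n^{-1},\qquad \widehat B_n=U_n^{-1/2}A_n\widehat{\mathbf H}_n^{-1},\qquad Z_n=\sqrt n\,B_n\mathbf H_n\Delta.$$
Then $B_n\Omega_nB_n^T=\mathbf I_k$. Hence $\|B_n\|\le C$, and Theorem 2 gives $Z_n\xrightarrow{\mathcal L}N(\mathbf 0,\mathbf I_k)$. Also, by (S2.3),
$$\widehat B_n-B_n=B_n(\mathbf H_n-\widehat{\mathbf H}_n)\widehat{\mathbf H}_n^{-1}=o_P(d^{-1/2}).\tag{S2.5}$$
Since $\|\Omega_n\|\le Cd$ by (S2.1), it follows that $\widehat B_n\Omega_n^{1/2}=B_n\Omega_n^{1/2}+o_P(1)$. The rows of $B_n\Omega_n^{1/2}$ are orthonormal, so
$$\widehat B_n\widehat\Omega_n\widehat B_n^T=(\widehat B_n\Omega_n^{1/2})(\widehat B_n\Omega_n^{1/2})^T+\widehat B_n(\widehat\Omega_n-\Omega_n)\widehat B_n^T=\mathbf I_k+o_P(1).$$
Finally, $Z_n+\delta_n=\sqrt n\,U_n^{-1/2}(A_n\widehat\beta-\boldsymbol g_0)$, so the definition of $W_n$ reads
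$$W_n=(Z_n+\delta_n)^T(\widehat B_n\widehat\Omega_n\widehat B_n^T)^{-1}(Z_n+\delta_n).$$
This proves (4.1). Parts (i)–(iii) follow at once, with $\delta_n=\mathbf 0$ under $H_0$. ■

### Proof of Theorem 4

Beyond $d/n\to0$, the last two proofs use the growth condition only through (S2.3). It suffices to show that
$$|\Delta|_n=O_P(\sqrt{d/n}).\tag{S2.6}$$
Indeed, the inequality in (S2.2) then bounds the left side of (S2.3) by $O_P(d^{3/2}/\sqrt n)$, which is $o_P(d^{-1/2})$ when $d^4/n\to0$.

First, consider
$$x_1^T\mathbf H_n^{-1}S_n=\frac1n\sum_{j=1}^nf_j(0)\,x_1^T\mathbf H_n^{-1}x_j.$$
The contribution of $j=1$ is at most $Cd/n$ in absolute value. Given $x_1$, the remaining contribution is centered, with variance at most $n^{-1}x_1^T\mathbf H_n^{-1}\Omega_n\mathbf H_n^{-1}x_1$. This is at most $Cd/n$ by A5 and B5(ii). By exchangeability,
$$E|\mathbf H_n^{-1}S_n|_n=E|x_1^T\mathbf H_n^{-1}S_n|\le C\sqrt{d/n}.$$

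Second, (3.2) gives $\Delta=-\mathbf H_n^{-1}S_n+\mathbf H_n^{-1}(\mathbf H_n-\overline{\mathbf H}_n)\Delta$. Using $|u|_n\le C\sqrt d\,\|u\|$ and (S2.2), we get
$$\begin{aligned}|\Delta|_n&\le|\mathbf H_n^{-1}S_n|_n+C\sqrt d\,\|\Delta\|\,\{Cd\,|\Delta|_n+O_P(d/\sqrt n)\}\\&=O_P(\sqrt{d/n})+O_P(d^2/\sqrt n)\,|\Delta|_n+O_P(d^2/n).\end{aligned}$$
Since $d^4/n\to0$, the coefficient of $|\Delta|_n$ on the right is $o_P(1)$, and $d^2/n=o(\sqrt{d/n})$. Moving the middle term to the left gives (S2.6). ■
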